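\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,algorithm,tcolorbox}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\cN}{\mathcal N}\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\ii}{\mathrm i}
\newcommand{\PN}{P_{\mathcal N}}\newcommand{\PM}{P_{\mathcal M}}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\dist}{dist}

\title{Worst-case Thresholds for Variable Lags in the\\
Stopping Criterion of Inexact Progressive Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, and Sun recently proposed an inexact progressive hedging algorithm
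for monotone stochastic variational inequalities in which each scenario takes its
stopping tolerance from the error budget of the preceding iteration. It converges
when the inexactness parameter $\rho$ and the retention parameter $\delta$ satisfy
$\rho^2+\delta<1$. We ask how large $\rho$ can be if the budget may be up to $L$
iterations old. The answer is for the worst case over solvable finite-scenario
problems of any size and over all errors that the criterion accepts. For lags that
are constant in time, $\rho^2+\delta<1$ is necessary and sufficient. For a
time-varying lag shared by all scenarios, the threshold is
$\sqrt{1-\delta}/(\sqrt{\ln L}+1+o(1))$ as $L\to\infty$. For time-varying lags that
depend on the scenario, it has exact order $L^{-(2T-3)/(4T-5)}$, for fixed $\delta$
and a fixed number $T\ge2$ of stages. With lag one, replacing the sum in the budget
update by a maximum permits $\rho$ of order $(1-\delta)^{(2T-3)/(4T-5)}$ in place of
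$(1-\delta)^{1/2}$. No rule whose budget dominates both the latest progress and the
retained budget permits a larger order. Our sufficient conditions allow enlargement
errors and compatible metrics of summable variation, and give $R$-linear
convergence under metric subregularity. The matching counterexamples are
stochastic systems of linear equations.
\end{abstract}

\section{Introduction}

A multistage stochastic variational inequality (SVI) describes optimal or
equilibrium decisions that may use only the information revealed so far
\cite{RW17}. On a finite scenario tree, its primal-dual form is
\begin{equation}\label{SVI}
\text{find } x\in\cN,\ w\in\cM \text{ with } w_i\in\cT_i(x_i)
\text{ for every scenario } i.
\end{equation}
Here $\cN$ is the subspace of nonanticipative decisions, $\cM=\cN^\perp$, and
$\cT_i=F_i+N_{C_i}$ is the sum of a continuous monotone map and the normal cone of
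a nonempty closed convex set. The progressive hedging algorithm (PHA)
\cite{RW91,RS19} alternates between one regularized subproblem per scenario and an
averaging step. It is an instance of Spingarn's method of partial inverses
\cite{Sp83}.

The subproblems are normally solved only approximately. One way to preserve
convergence is to prescribe summable tolerances \cite{Ro76}. Another is to compare
the error with the progress made by the current candidate, as in the hybrid
proximal extragradient (HPE) method \cite{SS99} and the decomposition methods of
\cite{BSS06,BLP24,BLP26}.

A \emph{lagged} criterion compares the error with earlier progress. Yang, Hu, and
Toh \cite{YHT} used such a criterion in difference-of-convex optimization. Zhang,
Yang, and Sun \cite{ZYS} developed one for \eqref{SVI}. In their algorithm,
iVMPHA-Lag, the error $e_{i,k}$, progress $s_{i,k}$, and budget $\sigma_{i,k}^2$ of
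scenario $i$ obey
\begin{equation}\label{ZYS}
e_{i,k}\le\rho\,\sigma_{i,k-1},\qquad
\sigma_{i,k}^2=s_{i,k}^2+\delta\sigma_{i,k-1}^2 .
\end{equation}
For $\rho^2+\delta<1$ they prove global convergence, and $R$-linear convergence
under metric subregularity.

Their proof depends on spending each budget once. This property is lost if a
scenario refreshes its tolerance only every $L$ iterations, or uses the largest of
its last $L$ budgets. A budget can then be spent $L$ times, and the same proof
requires $\rho^2L<1-\delta$. That requirement would be accurate if the progress
could be concentrated in isolated iterations. Monotonicity restricts such
concentration, which raises the following question.

\begin{tcolorbox}[colback=white]
\emph{How much inexactness can a lagged stopping criterion tolerate when its
budgets are up to $L$ iterations old, and how does the answer depend on the
scenario tree?}
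\end{tcolorbox}

We answer it with matching convergence theorems and counterexamples. For trees with
$T\ge2$ stages, put
\[
\beta_T:=\frac{2T-3}{4T-5},\qquad\text{so that}\quad
\beta_2=\tfrac13,\quad\beta_3=\tfrac37,\quad\beta_4=\tfrac5{11}.
\]
The following thresholds refer to the worst case over all solvable $T$-stage
instances and all accepted errors, with $T$ fixed.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Lags that are constant in time leave the threshold $\sqrt{1-\delta}$
unchanged. A time-varying lag shared by all scenarios divides it by
$\sqrt{\ln L}+1+o(1)$, for fixed $\delta$ and $L\to\infty$.
\item If the lags vary with both time and scenario, the threshold has order
$L^{-\beta_T}$ for fixed $\delta$. In the counterexample, every scenario refreshes
its tolerance once per $L$ iterations, at staggered times. Staggered refreshing
thus costs a power of $L$, whereas simultaneous refreshing costs only
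$\sqrt{\ln L}$.
\item With lag one, the rule
$\sigma_{i,k}^2=\max\{s_{i,k}^2,\delta\sigma_{i,k-1}^2\}$ permits $\rho$ of order
$(1-\delta)^{\beta_T}$. This order is optimal among all rules whose budget is at
least this maximum, a class that contains \eqref{ZYS}.
\end{enumerate}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} states the algorithm
and the main theorems and relates them to earlier work. Section~\ref{sec:conv}
proves the sufficient conditions, Section~\ref{sec:ex} constructs the
counterexamples, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $|q|_B^2=\langle q,Bq\rangle$,
$t_+=\max\{t,0\}$, and $\nabla q^k=q^k-q^{k-1}$. A \emph{window} is a finite set of
consecutive integers, and its \emph{length} is its cardinality. The notation
$a\lesssim b$ means $a\le Cb$ with $C$ depending only on $T$.

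\subsection{Multistage SVI}

The finitely many scenarios have probabilities $p_i>0$. A $T$-stage tree is a
sequence of partitions $\cP_1,\dots,\cP_T$ of the scenarios, each refining the
previous one, such that $\cP_1$ has one element and $\cP_T$ consists of singletons.
The elements of $\cP_t$ are the \emph{nodes of level $t$}, and we identify
scenarios with the nodes of level $T$. We write $\mu\succ\nu$ if $\mu$ is a strict
ancestor of $\nu$, and $\mu\succeq\nu$ to include $\mu=\nu$.

Each scenario vector has one finite-dimensional block per stage. A vector
$x=(x_i)$ lies in $\cN$ if its stage-$t$ block is constant on each node of level
$t$. For a node $\nu$, set
\[
p_\nu=\sum_{i\in\nu}p_i,\qquad
\langle q,q'\rangle_\nu=\sum_{i\in\nu}\frac{p_i}{p_\nu}\langle q_i,q_i'\rangle,\qquad
\|q\|_\nu^2=\langle q,q\rangle_\nu .
\]
For nonnegative numbers $a_{i,k}$, we likewise set
$a_{\nu,k}=(\sum_{i\in\nu}p_ia_{i,k}^2/p_\nu)^{1/2}$. The subscript $\nu$ is omitted
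at the root. Orthogonality refers to the root inner product, so $\PN$ averages the
stage-$t$ block over each node of level $t$, and $\PM=I-\PN$.

We identify $(x,w)\in\cN\times\cM$ with $z=x+w$ and always assume that the solution
set $\Omega$ of \eqref{SVI} is nonempty. The partial inverse $\cT_\cN$ is the
operator with graph
\[
\{(\PN y+\PM u,\ \PN u+\PM y):u_i\in\cT_i(y_i)\text{ for all }i\}.
\]
It is maximally monotone, and its zero set is $\Omega$ \cite{Sp83}. By Minty's
theorem \cite{Mi62}, every vector is the sum $\xi+g$ of a unique pair $(\xi,g)$ in
the graph of a given maximally monotone operator. The enlarged inclusion
$u\in\cT_i^\varepsilon(y)$ means that $\langle y-y',u-u'\rangle\ge-\varepsilon$ for
all $(y',u')\in\gph\cT_i$.

We use the two assumptions of \cite{ZYS}. The first is in force throughout. The
second is needed only for linear convergence.

\begin{assumption}\label{A}
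The metrics $B_k=\operatorname{Diag}(B_{i,k})$ have symmetric blocks, satisfy
$B_k\cN\subseteq\cN$, and have eigenvalues in a fixed compact subset of
$(0,\infty)$. Moreover, $(1+\eta_k)^{-1}B_k\preceq B_{k+1}\preceq(1+\eta_k)B_k$ for
a summable sequence $\eta_k\ge0$.
\end{assumption}

\begin{assumption}\label{B}
There is a constant $C$ such that $\dist(z,\Omega)\le C\dist(0,\cT_\cN(z))$ for all
$z$ near the limit of the iterates.
\end{assumption}

\subsection{Inexact trajectories}

A \emph{trajectory} starts at some $(x^0,w^0)\in\cN\times\cM$ and satisfies, for
$k\ge1$ and some $\varepsilon_{i,k}\ge0$,
\begin{equation}\label{traj}
u_i^k\in\cT_i^{\varepsilon_{i,k}}(y_i^k),\qquad
x^k=x^{k-1}-B_{k-1}\PN u^k,\qquad w^k=w^{k-1}-B_{k-1}^{-1}\PM y^k .
\end{equation}
Its residual is $\vartheta^k=u^k-w^{k-1}+B_{k-1}^{-1}(y^k-x^{k-1})$. Its errors and
progress measures are given by
\begin{equation}\label{es}
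\begin{aligned}
e_{i,k}^2&=|\vartheta_i^k|_{B_{i,k-1}}^2+2\varepsilon_{i,k},\\
s_{i,k}^2&=|(\PN y^k-x^{k-1})_i|_{B_{i,k-1}^{-1}}^2
+|(\PM u^k-w^{k-1})_i|_{B_{i,k-1}}^2 .
\end{aligned}
\end{equation}
These are the updates and quantities of \cite[Algorithm~1]{ZYS}, written in terms
of $u^k$. A trajectory need not satisfy any stopping criterion.

A \emph{unit trajectory} is one with $B_k\equiv I$. A constant metric $B$ reduces to
this case if we multiply $x,y$ by $B^{-1/2}$ and $w,u$ by $B^{1/2}$. These maps act
scenario by scenario and commute with $\PN$, and the substitution preserves
$e_{i,k}$ and $s_{i,k}$. For a unit trajectory, put
\[
\hat z^k=\PN y^k+\PM u^k,\qquad v^k=\PN u^k+\PM y^k,\qquad d^k=z^{k-1}-\hat z^k .
\]
Then
\begin{equation}\label{id}
\nabla z^k=-v^k,\qquad \vartheta^k=\hat z^k-z^k=v^k-d^k,\qquad
s_{i,k}^2=|(\PN d^k)_i|^2+|(\PM d^k)_i|^2 .
\end{equation}
In particular, $s_k=\|d^k\|$. The next lemma is the usual HPE estimate, stated for
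an arbitrary point of the graph.

\begin{lemma}\label{lem:one}
For a unit trajectory and any $(\xi,g)\in\gph\cT_\cN$,
\[
\|z^k-\xi\|^2+\|d^k-g\|^2\le\|z^{k-1}-\xi-g\|^2+e_k^2 .
\]
\end{lemma}
\begin{proof}
Let $(\xi,g)$ come from $(y,u)$ in the definition of $\cT_\cN$. By orthogonality,
$\langle\hat z^k-\xi,v^k-g\rangle=\langle y^k-y,u^k-u\rangle
\ge-\sum_ip_i\varepsilon_{i,k}$. The claim follows because \eqref{id} gives
\[
\|z^{k-1}-\xi-g\|^2=\|z^k-\xi\|^2+2\langle\hat z^k-\xi,v^k-g\rangle
+\|d^k-g\|^2-\|\vartheta^k\|^2 .\qedhere
\]
\end{proof}

We record three consequences for a general trajectory, each obtained by rescaling
one step at a time. Fix $(x^*,w^*)\in\Omega$, and let
\[
D_k=\|B_k^{-1/2}(x^k-x^*)\|^2+\|B_k^{1/2}(w^k-w^*)\|^2,\qquad
\Pi_n=\prod_{k\ge n}(1+\eta_k).
\]
Lemma~\ref{lem:one} with $g=0$ gives
$D_k/(1+\eta_{k-1})+s_k^2\le D_{k-1}+e_k^2$, as in \cite[Lemma~4.1]{ZYS}. Dividing
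by $\prod_{n\le j<k-1}(1+\eta_j)$ and summing yields
\begin{equation}\label{energy}
D_N+\sum_{n<k\le N}s_k^2\le\Pi_n\Big(D_n+\sum_{n<k\le N}e_k^2\Big).
\end{equation}
Next, a unit trajectory satisfies
$\|y^k-x^{k-1}\|^2+\|u^k-w^{k-1}\|^2=\|d^k\|^2+\|v^k\|^2$. Hence, with $C$ depending
only on the eigenvalue bounds,
\begin{equation}\label{step}
\|y^k-x^{k-1}\|+\|u^k-w^{k-1}\|+\|z^k-z^{k-1}\|\le C(s_k+e_k).
\end{equation}
Finally, choosing $\xi+g=z^{k-1}$ in Lemma~\ref{lem:one} shows that
\begin{equation}\label{near}
\|z^k-\xi\|+\|g\|\le C(s_k+e_k)\quad\text{for some }(\xi,g)\in\gph\cT_\cN .
\end{equation}

\section{Inexact progressive hedging with variable lags}\label{sec:alg}

Algorithm~\ref{alg} differs from iVMPHA-Lag in the index of the budget used in
Step~1. Taking $L=1$ recovers that method.

\begin{algorithm}[ht]
\caption{iVMPHA-Lag with lags of at most $L$}\label{alg}
Choose $(x^0,w^0)\in\cN\times\cM$, $\rho\ge0$, $\delta\in[0,1)$, and
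$\sigma_{i,0}>0$. Set $\sigma_{i,k}=\sigma_{i,0}$ for $k<0$. For $k=1,2,\dots$:

\smallskip
\textbf{Step 1.} Each scenario selects a lag $\ell_{i,k}\in\{1,\dots,L\}$ and finds
$u_i^k\in\cT_i^{\varepsilon_{i,k}}(y_i^k)$ with
\begin{equation}\label{crit}
e_{i,k}\le\rho\,\sigma_{i,k-\ell_{i,k}} .
\end{equation}
\textbf{Step 2.} Compute $(x^k,w^k)$ from \eqref{traj}.

\smallskip
\textbf{Step 3.} Set $\sigma_{i,k}^2=s_{i,k}^2+\delta\sigma_{i,k-1}^2$.
\end{algorithm}

The lags are \emph{constant} if $\ell_{i,k}$ does not depend on $k$, and
\emph{common} if it does not depend on $i$. Fix $T$, $L$, $\delta$, and a class of
lags. We call $\rho$ \emph{safe} if every run with such lags converges to a point of
$\Omega$, for all solvable $T$-stage instances, all metrics satisfying
Assumption~\ref{A}, and all initial data. Decreasing $\rho$ preserves safety. The
\emph{threshold} is the supremum of the safe values.

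\begin{theorem}[Thresholds for bounded lags]\label{thm:lag}
Let $T\ge2$, $L\ge1$, and $\delta\in[0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For constant lags, $\rho$ is safe if and only if $\rho^2+\delta<1$.
\item For common lags and fixed $\delta$, the threshold equals
\[
\frac{\sqrt{1-\delta}}{\sqrt{\ln L}+1+o(1)}\qquad(L\to\infty).
\]
\item For arbitrary lags, the threshold lies between
$c_T\sqrt{1-\delta}\,L^{-\beta_T}$ and $C_TL^{-\beta_T}$, where $c_T,C_T>0$ depend
only on $T$.
\end{enumerate}
\end{theorem}

The second theorem keeps $L=1$ and changes Step~3. Call a budget rule
\emph{$\delta$-retaining} if it always satisfies
\begin{equation}\label{retain}
\sigma_{i,k}^2\ge\max\{s_{i,k}^2,\ \delta\sigma_{i,k-1}^2\}.
\end{equation}
Under such a rule, the tolerance keeps up with the progress and cannot drop
abruptly. Step~3 is $\delta$-retaining. We call the case of equality in
\eqref{retain} the \emph{maximum rule}.

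\begin{theorem}[Inexactness versus retention]\label{thm:ret}
Let $T\ge2$, $L=1$, and $\delta\in[0,1)$. There are $c_T,C_T>0$, depending only on
$T$, with the following properties. Every $\rho\le c_T(1-\delta)^{\beta_T}$ is safe
for the maximum rule. No $\rho\ge C_T(1-\delta)^{\beta_T}$ is safe for any
$\delta$-retaining rule.
\end{theorem}

\begin{remark}
Only the budgets are delayed; the primal-dual updates remain synchronous. The
counterexamples grow in size with $L$ or $1/(1-\delta)$, and their errors are chosen
adversarially. They limit what the criterion can guarantee and do not describe a
particular subsolver. Also, the maximum rule produces smaller budgets than Step~3,
so its larger $\rho$ need not give a looser tolerance at every iteration.
\end{remark}

\subsection{Comparison with existing error conditions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{HPE conditions with memory.} The variable-metric HPE framework
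\cite{GAM18} carries unused error allowance forward in a telescoping term. It
contains iVMPHA-Lag with zero enlargement errors \cite[Appendix~A]{ZYS}. Charging a
budget once per use, as this accounting does, covers Algorithm~\ref{alg} when
$\rho^2L<1-\delta$. Theorem~\ref{thm:lag} improves the exponent $1/2$ in this
condition for every $T$. We know of no earlier sharp threshold for time-varying lags
in a relative error criterion.

\item \emph{Propagation of absolute errors.} For inexact Krasnosel'skii--Mann
iterations with constant relaxation, \cite[Theorem~1.1]{BCP} bounds the residual at
step $n$ by a sum in which the $k$th error has weight of order $(n-k)^{-1/2}$. Such
weights are sharp for objective bounds of Douglas--Rachford splitting with
perturbed state updates \cite{LH26}. Over $L$ steps they add up to order $\sqrt L$.
For the corrected update \eqref{traj}, the same weights combine in a sum of
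squares (Lemma~\ref{lem:harm}), which gives $\sqrt{\ln L}$.

\item \emph{Borrowed techniques.} The bounded-delay model is standard in
asynchronous computation \cite{BT89}, and the maximum rule resembles the safeguard
of Eisenstat and Walker \cite{EW96}. Lemma~\ref{lem:harm} uses a moving reference
point, an idea found in the last-iterate analysis of \cite{ZG23}.
Lemma~\ref{lem:cubic} is in the spirit of good-$\lambda$ inequalities \cite{BG70},
and Theorem~\ref{thm:conv} is a small-gain argument \cite{Za66}. In
Section~\ref{sec:stag} we prescribe an output and solve backward for the input, as
in flatness-based control \cite{FLMR}.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We bound the largest progress in a window by the largest error in that window,
first at the root and then scenario by scenario. We then combine these bounds with
\eqref{crit}. Sections~\ref{sec:agg} and~\ref{sec:scen} concern arbitrary unit
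trajectories.

\subsection{Aggregate progress over a window}\label{sec:agg}

Given $m\ge1$ and weights $\theta_k\in[0,1]$, define a comparison sequence
$(\xi^k,g^k)\in\gph\cT_\cN$ by
\[
\xi^m+g^m=z^{m-1},\qquad
\xi^k+g^k=\xi^{k-1}+\theta_k(z^{k-1}-\xi^{k-1})\quad(k>m).
\]
With $X_k=\|z^k-\xi^k\|^2$, we have, for $k>m$,
\begin{align}
X_m+\|d^m-g^m\|^2&\le e_m^2,\label{c0}\\
X_k+\|d^k-g^k\|^2&\le(1-\theta_k)^2X_{k-1}+e_k^2,\label{c1}\\
\|g^k\|^2&\le\|g^{k-1}\|^2+\theta_k^2X_{k-1}.\label{c2}
\end{align}
The first two inequalities are Lemma~\ref{lem:one}. For the third, monotonicity
gives $\langle\nabla g^k,\theta_k(z^{k-1}-\xi^{k-1})-g^k\rangle\ge0$. Hence
$\|g^k\|^2-\|g^{k-1}\|^2\le2\theta_k\|\nabla g^k\|X_{k-1}^{1/2}-\|\nabla g^k\|^2
\le\theta_k^2X_{k-1}$.

\begin{lemma}[Harmonic estimate]\label{lem:harm}
For $1\le m\le n$,
\[
s_n\le e_n+\Big((s_m+e_m)^2+\sum_{k=m}^{n-1}\frac{e_k^2}{n-k}\Big)^{1/2}.
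\]
\end{lemma}
\begin{proof}
The case $m=n$ is trivial. Otherwise take $\theta_k=1/(n-k+1)$, and put
$V_k=\|g^k\|^2+X_k/(n-k)$ for $m\le k<n$. By \eqref{c0},
$V_m\le(s_m+e_m)^2+e_m^2/(n-m)$. For $m<k<n$, the identity
\[
\theta_k^2+\frac{(1-\theta_k)^2}{n-k}=\frac1{n-k+1}
\]
and \eqref{c1}--\eqref{c2} give $V_k\le V_{k-1}+e_k^2/(n-k)$. Since $\theta_n=1$,
they also give $\|g^n\|^2\le V_{n-1}$ and $\|d^n-g^n\|\le e_n$.
\end{proof}

The next lemma shows that the progress is rarely much larger than the errors. It
will keep logarithms out of Theorem~\ref{thm:lag}(iii).

\begin{lemma}[Cubic estimate]\label{lem:cubic}
Let $J$ be a window with first element $m\ge1$. If $s_m\le1$ and $e_k\le1$ on $J$,
then $\sum_{k\in J}\|v^k\|^3\lesssim|J|$.
\end{lemma}
\begin{proof}
Fix $\lambda\ge1$, and split $\{k\in J:s_k>\lambda\}$ into maximal windows
$\{j+1,\dots,j+l\}$. Each has $j\in J$ and $s_j\le\lambda$. Start a comparison
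sequence at $j$ with $\theta_k=0$. By \eqref{c0} and \eqref{c2},
$\|g^k\|\le\lambda+1$ for $k\ge j$. By \eqref{c0} and \eqref{c1},
$\sum_{k=j}^{j+l}\|d^k-g^k\|^2\le l+1\le2l$. Adding over these windows gives
\[
\sum_{k\in J}(s_k-\lambda-1)_+^2\le2\,\#\{k\in J:s_k>\lambda\}.
\]
Integration over $\lambda\ge1$ yields
$\sum_{k\in J}[(s_k-2)_+^3-6(s_k-1)_+]\le0$. There is an absolute constant $C$ such
that $(t+1)^3\le C+2[(t-2)_+^3-6(t-1)_+]$ for $t\ge0$. The claim follows from
$\|v^k\|\le s_k+1$.
\end{proof}

\subsection{Scenario progress over a window}\label{sec:scen}

For a node $\nu$, put $r_{\nu,k}=\|v^k\|_\nu$ and, for $k\ge2$,
\[
\phi_{\nu,k}=\sum_{\mu\succ\nu}(2r_{\mu,k}+r_{\mu,k-1})
+\sum_{\mu\succeq\nu}(e_{\mu,k}+e_{\mu,k-1}).
\]
This quantity controls how quickly the step can grow at $\nu$, and how quickly it
can shift among the scenarios in $\nu$.

\begin{lemma}[Node estimate]\label{lem:node}
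For every node $\nu$ and $k\ge2$,
\begin{align}
r_{\nu,k}&\le r_{\nu,k-1}+3\phi_{\nu,k},\label{grow}\\
\tfrac12\|\nabla v^k\|_\nu^2&\le r_{\nu,k-1}^2-r_{\nu,k}^2
+2\phi_{\nu,k}r_{\nu,k}+4\phi_{\nu,k}^2.\label{diss}
\end{align}
\end{lemma}
\begin{proof}
We first recall a standard property of enlargements. Let $(\bar y,\bar u)$ be the
midpoint of $(y_i^k,u_i^k)$ and $(y_i^{k-1},u_i^{k-1})$. Choose
$(y',u')\in\gph\cT_i$ with $y'+u'=\bar y+\bar u$. Adding the two enlargement
inequalities at $(y',u')$ gives
$\frac12\langle\nabla y_i^k,\nabla u_i^k\rangle-|\bar y-y'|^2
\ge-\varepsilon_{i,k}-\varepsilon_{i,k-1}$. Thus
$\langle\nabla y^k,\nabla u^k\rangle_\nu\ge-\bar e^2$, where
$\bar e=e_{\nu,k}+e_{\nu,k-1}$.

By \eqref{id}, $\nabla\hat z^k=-v^k+\nabla\vartheta^k$. Put
$q=\nabla\hat z^k-\nabla v^k$. Expanding $y^k=\PN\hat z^k+\PM v^k$ and
$u^k=\PM\hat z^k+\PN v^k$ gives
\[
\langle\nabla y^k,\nabla u^k\rangle_\nu
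=\langle\nabla\hat z^k,\nabla v^k\rangle_\nu+\langle\PN q,\PM q\rangle_\nu .
\]
Let $\nu$ have level $t$. A stage $t'\ge t$ contributes nothing to the last term,
because $\nu$ is a union of nodes of level $t'$. The blocks of $\PN q$ at stages
$t'<t$ are constant on $\nu$. Padded with zeros, they form a vector $\pi$ with
$|\pi|\le\sum_{\mu\succ\nu}\|q\|_\mu$. Consequently,
\[
\langle\PN q,\PM q\rangle_\nu=\langle\pi,q\rangle_\nu-|\pi|^2\le|\pi|\,\|q\|_\nu,
\qquad |\pi|+\bar e\le\phi_{\nu,k},
\]
where the last inequality uses $q=-2v^k+v^{k-1}+\nabla\vartheta^k$.

Write $r=r_{\nu,k}$, $b=\|\nabla v^k\|_\nu$, and $\phi=\phi_{\nu,k}$. Since
$\|q\|_\nu\le r+b+\bar e$, the preceding relations imply
\[
\tfrac12(r^2-r_{\nu,k-1}^2+b^2)=\langle v^k,\nabla v^k\rangle_\nu
\le\bar eb+\bar e^2+|\pi|(r+b+\bar e)\le\phi(r+b+\phi).
\]
Therefore $(r-\phi)^2+(b-\phi)^2\le r_{\nu,k-1}^2+4\phi^2$. This gives \eqref{grow}.
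It also gives \eqref{diss}, because $(b-\phi)^2\ge b^2/2-\phi^2$.
\end{proof}

\begin{proposition}[Maximal inequality]\label{prop:max}
There is a constant $A_T>0$ such that, for every window $J$ of length at most $W$
with first element $m\ge1$,
\[
\sum_ip_i\max_{k\in J}s_{i,k}^2\le
A_TW^{2\beta_T}\Big(s_m^2+\sum_ip_i\max_{k\in J}e_{i,k}^2\Big).
\]
\end{proposition}
\begin{proof}
We may scale the trajectory and the graphs of the $\cT_i$ by a common factor. It
therefore suffices to bound the left side by $A_TW^{2\beta_T}$ when the
expression in parentheses is at most one. Put $h=W^{1/(4T-5)}$, so that
\[
1\le h\le h^2\le W,\qquad W/h=h^{4T-6}=W^{2\beta_T}.
\]
Let $\epsilon_\nu=\sum_{\mu\succeq\nu}\max_{k\in J}e_{\mu,k}$. For any nonnegative
array $a$ and any level $t$, we have
$\sum_{\mu\in\cP_t}p_\mu\max_Ja_{\mu,k}^2\le\sum_ip_i\max_Ja_{i,k}^2$. Hence
\begin{equation}\label{anc}
\sum_ip_i\Big(\sum_{\mu\succeq i}\max_{k\in J}a_{\mu,k}\Big)^2
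\le T^2\sum_ip_i\max_{k\in J}a_{i,k}^2 .
\end{equation}
In particular, $\sum_ip_i\epsilon_i^2\le T^2$.

\emph{Step 1: sampling the window.} For $k\in J\setminus\{m\}$, put
$a_k=1+r_k+r_{k-1}$, where $r_k=\|v^k\|$. Lemma~\ref{lem:cubic} and Young's
inequality give $\sum_ka_kr_k^2\lesssim W$. Let $\tau_k=\sum_{m<j\le k}a_j$. For
$1\le H\le W$, let $J_H$ consist of $m$ and all $k\in J\setminus\{m\}$ for which
$(\tau_{k-1},\tau_k]$ meets $\zeta+H\mathbb Z$. If $\zeta$ is uniform on $[0,H)$,
then $k>m$ is selected with probability at most $a_k/H$. Since $r_m\le2$, we can fix
$\zeta$ so that
\begin{equation}\label{sample}
\sum_{k\in J_H}r_k^2\lesssim W/H .
\end{equation}
By construction, if $j\le k$ are in $J$ and $(j,k]$ contains no point of $J_H$, then
$\sum_{j<l\le k}a_l\le H$.

Partition $J$ into windows $K=\{j,\dots,j'\}$ with $K\cap J_{h^2}=\{j\}$, and call
them blocks. Then $j'-j\le\sum_{j<k\le j'}a_k\le h^2$. Fix a block. For a node $\nu$
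other than the root, define
\[
R_\nu=\max_{k\in K}r_{\nu,k},\qquad
\Phi_\nu=1+\epsilon_\nu+\sum_{\mu\succ\nu,\ \mu\ne\text{root}}R_\mu .
\]
For $j<k\le j'$, we have $\phi_{\nu,k}\le3a_k\Phi_\nu$. Together with \eqref{grow},
this gives
\begin{equation}\label{block}
\sum_{j<k\le j'}\phi_{\nu,k}\le3h^2\Phi_\nu,\qquad
R_\nu\le r_{\nu,j}+9h^2\Phi_\nu .
\end{equation}
Call a node of level $2,\dots,T-1$ \emph{dominant} in $K$ if
$r_{\nu,j}\ge h^2\Phi_\nu$.

\emph{Step 2: scenarios with a dominant ancestor.} If $\nu$ is dominant, then
\eqref{block} gives $\sum_{j<k\le j'}\phi_{\nu,k}\le3r_{\nu,j}$ and
$R_\nu\le10r_{\nu,j}$. Summing \eqref{diss} yields
$\sum_{j<k\le j'}\|\nabla v^k\|_\nu^2\lesssim r_{\nu,j}^2$. For each scenario,
\[
\max_{k\in K}|v_i^k|^2\le|v_i^j|^2
+\sum_{j<k\le j'}|\nabla v_i^k|\,(|v_i^k|+|v_i^{k-1}|).
\]
Apply the Cauchy--Schwarz inequality first in $i$ and then in $k$, using
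$j'-j\le h^2$. This gives
\[
\sum_{i\in\nu}\frac{p_i}{p_\nu}\max_{k\in K}|v_i^k|^2
\le r_{\nu,j}^2+2R_\nu\sum_{j<k\le j'}\|\nabla v^k\|_\nu\lesssim h\,r_{\nu,j}^2 .
\]
On each level, $\sum_\nu p_\nu r_{\nu,j}^2=r_j^2$. Summing over all dominant nodes
and all blocks, we obtain from \eqref{sample}
\begin{equation}\label{dom}
\sum_K\ \sum_{\nu\text{ dominant in }K}\ \sum_{i\in\nu}p_i\max_{k\in K}|v_i^k|^2
\lesssim h\sum_{j\in J_{h^2}}r_j^2\lesssim W/h .
\end{equation}

\emph{Step 3: the other scenarios.} Let $\nu_1\succ\dots\succ\nu_T=i$ contain no
node that is dominant in $K$. For $2\le t\le T$, put
$\Psi_t=1+\epsilon_i+\sum_{2\le t'<t}R_{\nu_{t'}}\ge\Phi_{\nu_t}$. For $t<T$,
\eqref{block} gives $R_{\nu_t}\le10h^2\Psi_t$, so $\Psi_{t+1}\le11h^2\Psi_t$. Hence
$\Phi_i\lesssim h^{2(T-2)}(1+\epsilon_i)$.

Given $k\in K$, let $l\in K$ be the last point of $J_h\cup J_{h^2}$ with $l\le k$.
By \eqref{grow},
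\begin{equation}\label{nondom}
|v_i^k|\le|v_i^l|+9h\Phi_i\lesssim|v_i^l|+h^{2T-3}(1+\epsilon_i).
\end{equation}

\emph{Step 4: conclusion.} For each $i$, consider a block in which $|v_i^k|$ attains
its maximum over $J$. Either \eqref{dom} or \eqref{nondom} covers that block.
Therefore
\[
\sum_ip_i\max_{k\in J}|v_i^k|^2\lesssim\frac Wh+\sum_{l\in J_h\cup J_{h^2}}r_l^2
+h^{4T-6}\sum_ip_i(1+\epsilon_i)^2\lesssim W^{2\beta_T}.
\]
The same bound holds for $d^k$, since $|d_i^k|\le|v_i^k|+e_{i,k}$. Finally,
$s_{i,k}\le|d_i^k|+2|(\PN d^k)_i|\le3\sum_{\mu\succeq i}\|d^k\|_\mu$, and
\eqref{anc} completes the proof.
\end{proof}

\subsection{Global and linear convergence}

We now return to variable metrics and impose the stopping criterion.

\begin{theorem}[Global and linear convergence]\label{thm:conv}
Suppose that Assumption~\ref{A} holds and $\Omega\ne\emptyset$. Let a run of
Algorithm~\ref{alg} satisfy one of the following conditions.
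\begin{enumerate}[label=(\alph*)]
\item The lags are constant and $\rho^2<1-\delta$.
\item The lags are common and $\rho^2(1+L/W)(1+\sqrt{5+\ln W})^2<1-\delta$ for some
integer $W\ge1$.
\item The lags are arbitrary and $4A_T\rho^2L^{2\beta_T}<1-\delta$.
\item $L=1$, Step~3 is replaced by the maximum rule, and
$8A_T\rho^2\lceil1/(1-\delta)\rceil^{2\beta_T}<1$.
\end{enumerate}
Then $\sum_k\sigma_k^2<\infty$ and $(x^k,w^k)$ converges to a point of $\Omega$.
Under Assumption~\ref{B}, the convergence is $R$-linear.
\end{theorem}

\begin{proof}
In this proof, $C$ may depend on the run but not on any iteration index. Take $W=1$
in case (a), $W=L$ in case (c), and $W=\lceil1/(1-\delta)\rceil$ in case (d). Let
$\cP=\cP_1$ in cases (a) and (b), and $\cP=\cP_T$ otherwise. For a nonnegative array
$a$, write $[a]_J^2=\sum_{\nu\in\cP}p_\nu\max_{k\in J}a_{\nu,k}^2$.

\emph{Step 1: the window inequality.} In cases (b)--(d), unit trajectories satisfy
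\begin{equation}\label{win}
[s]_J^2\le\Gamma[e]_J^2+\Gamma's_m^2\qquad(|J|\le W,\ m=\min J)
\end{equation}
with positive constants $\Gamma,\Gamma'$. In cases (c) and (d),
Proposition~\ref{prop:max} gives $\Gamma=\Gamma'=A_TW^{2\beta_T}$. In case (b), put
$\kappa=\sqrt{5+\ln W}$. Lemma~\ref{lem:harm} gives
\[
[s]_J^2\le(1+\kappa)[e]_J^2+(1+\kappa^{-1})\big(2s_m^2+(3+\ln W)[e]_J^2\big),
\]
so $\Gamma+\Gamma'=(1+\kappa)^2$.

Fix $\theta>1$. We claim that the given run satisfies \eqref{win} with constants
$\theta\Gamma,\theta\Gamma'$ for all large $m$. Start from $z^{m-1}$ and apply
\eqref{traj} on $J$ with the same $y^k,u^k,\varepsilon_{i,k}$, but with the metric
frozen at $B_{m-1}$. The resulting trajectory satisfies \eqref{win}. As
$m\to\infty$, the matrices $B_{k-1}-B_{m-1}$ tend to zero uniformly for $k\in J$.
The instance and $W$ are fixed, so by \eqref{step} the two trajectories differ on
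$J$ by $o(1)\max_J(s_k+e_k)$. By \eqref{es} and \eqref{step}, so do their errors and
progress measures. Since $\max_J(s_k+e_k)\le[s]_J+[e]_J$, the given run satisfies
\eqref{win} up to a term $o(1)([s]_J^2+[e]_J^2)$. Absorbing this term proves the
claim.

\emph{Step 2: a tail estimate.} Put
$E_n=\dist^2(z^n,\Omega)+\sum_{n-L<k\le n}\sigma_k^2$. We show that
\begin{equation}\label{tail}
\sum_{k>n}\sigma_k^2\le CE_n\qquad\text{for all large }n.
\end{equation}
For a finitely supported array $a$, let $\cS_W(a)=\sum_{|J|=W}[a]_J^2$, summed over
all windows in $\mathbb Z$ of length $W$. This functional is monotone, shift
invariant, subadditive in $a^2$, and at least $\sum_ka_k^2$. Moreover,
\begin{equation}\label{conc}
\cS_W(a)/W\text{ is nonincreasing in }W.
\end{equation}
Indeed, a nonempty finite set of integers with consecutive gaps $g_j$ meets exactly
$W+\sum_j\min\{g_j,W\}$ windows of length $W$. Apply this to the sets
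$\{k:a_{\nu,k}^2>\lambda\}$ and integrate over $\lambda>0$.

Fix $N>n$. Within this step, replace $s$ and $e$ by zero outside $(n,N]$, and
$\sigma$ by zero outside $(n-L,N]$. In cases (a)--(c),
\[
\sigma_{i,k}^2=\delta^{k-n}\sigma_{i,n}^2+\sum_{j\ge0}\delta^js_{i,k-j}^2
\qquad(n<k\le N).
\]
Thus $\cS_W(\sigma)\le\cS_W(s)/(1-\delta)+CE_n$. In case (d),
\[
\sigma_{i,k}^2\le\delta^{k-n}\sigma_{i,n}^2
+\sum_{b\ge0}\delta^{bW}\max_{bW\le j<(b+1)W}s_{i,k-j}^2\qquad(n<k\le N).
\]
Here $\delta^W\le1/2$, so
$\cS_W(\sigma)\le2\cS_{2W}(s)+CE_n\le4\cS_W(s)+CE_n$ by \eqref{conc}.

In cases (a) and (d), the criterion gives $\cS_W(e)\le\rho^2\cS_W(\sigma)$; in case
(a) this follows by summing over $k$ in each scenario. In cases (b) and (c), it
gives $e_{\nu,k}\le\rho\max_{1\le l\le L}\sigma_{\nu,k-l}$ for $\nu\in\cP$, and hence
\[
\cS_W(e)\le\rho^2\cS_{W+L}(\sigma)\le\rho^2(1+L/W)\cS_W(\sigma).
\]
In all cases, then,
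\begin{equation}\label{gain1}
\cS_W(e)\le\gamma\,\cS_W(s)+CE_n .
\end{equation}
Here $\gamma=\rho^2/(1-\delta)$ in case (a), $\gamma=\rho^2(1+L/W)/(1-\delta)$ in
cases (b) and (c), and $\gamma=4\rho^2$ in case (d).

For the reverse bound, take $n$ so large that $\Pi_n\le\theta$ and Step~1 applies.
Use \eqref{energy} with the solution nearest to $z^n$. It gives
$\sum_ks_k^2\le\theta\sum_ke_k^2+CE_n$ and, together with \eqref{crit},
$s_{n+1}^2\le CE_n$. In cases (b)--(d), apply Step~1 to each nonempty $J\cap(n,N]$
with $|J|=W$. Among these windows, $W$ start at $n+1$ and one starts at each later
index. Therefore
\begin{equation}\label{gain2}
\cS_W(s)\le\theta^2(\Gamma+\Gamma')\,\cS_W(e)+CE_n .
\end{equation}
In case (a), \eqref{gain2} holds with $\Gamma+\Gamma':=1$. In every case the
hypothesis says that $\gamma(\Gamma+\Gamma')<1$. For $\theta$ close to one,
\eqref{gain1} and \eqref{gain2} give $\cS_W(s)\le CE_n$, and hence
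$\cS_W(\sigma)\le CE_n$. Letting $N\to\infty$ proves \eqref{tail}.

\emph{Step 3: global convergence.} We always have
\begin{equation}\label{crude}
s_k\le\sigma_k,\qquad e_k^2\le\rho^2\sum_{l=1}^L\sigma_{k-l}^2 .
\end{equation}
So $s_k$ and $e_k$ are square summable, and $z^k$ is bounded by \eqref{energy}. Let
$(x^*,w^*)$ be a cluster point. By \eqref{step}, it is also a cluster point of
$(y^k,u^k)$. Since $\varepsilon_{i,k}\to0$, the enlargement inequalities and maximal
monotonicity give $w_i^*\in\cT_i(x_i^*)$. With this solution, \eqref{energy} yields
$\limsup_ND_N\le\liminf_n\Pi_n(D_n+\sum_{k>n}e_k^2)=0$.

\emph{Step 4: linear convergence.} Assumption~\ref{B} and \eqref{near} give
$\dist(z^n,\Omega)\le C(s_n+e_n)$ for large $n$. Put
$\Sigma_n=\sum_{k>n}\sigma_k^2$. By \eqref{tail} and \eqref{crude},
$\Sigma_n\le C(\Sigma_{n-L-1}-\Sigma_n)$ for large $n$, so $\Sigma_n$ decays
geometrically. By \eqref{step} and \eqref{crude}, so does $\|z^k-z^{k-1}\|$. Summing
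these steps proves $R$-linear convergence.
\end{proof}

Cases (a), (c), and (d) give the sufficient conditions in
Theorem~\ref{thm:lag}(i), (iii) and Theorem~\ref{thm:ret}. In case (b), the choice
$W=L\lceil\ln L\rceil$ gives
\[
\sqrt{1+L/W}\,\big(1+\sqrt{5+\ln W}\big)=\sqrt{\ln L}+1+o(1).
\]
This proves that the threshold is at least as large as stated in
Theorem~\ref{thm:lag}(ii).

\section{Worst-case examples}\label{sec:ex}

We call an instance \emph{linear} if $F_i=0$ and each $C_i$ is a subspace. Then
$u_i\in\cT_i(y_i)$ means $y_i\in C_i$ and $u_i\perp C_i$. Such an instance has
$0\in\Omega$. It is also metrically subregular at every solution, because
$\gph\cT_\cN$ is a subspace. The examples below are unit trajectories with
$\varepsilon_{i,k}=0$. Any stage that we do not mention carries an unconstrained
variable that stays at zero. We identify $\mathbb C$ with $\mathbb R^2$.

\subsection{Constant lags}\label{sec:const}

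Take a scalar first-stage variable with $C_i=\{0\}$, and put
\[
x^k=(-1)^k,\qquad w^k=y^k=0,\qquad u^k=2x^{k-1}.
\]
This trajectory has $e_{i,k}=s_{i,k}=1$. If $\sigma_{i,0}^2=1/(1-\delta)$, the
budgets are constant, so \eqref{crit} holds whenever $\rho^2\ge1-\delta$. This
completes the proof of Theorem~\ref{thm:lag}(i).

\subsection{Common lags}

We excite many slow rotations so that their responses peak together.

\begin{proposition}\label{prop:common}
Fix $\delta\in[0,1)$. For every large $L$, there are a linear two-scenario instance
and a nonconvergent trajectory such that $e_{i,k}\le1$ for all $i,k$, and
\[
\sum_{j=0}^{L-1}\delta^js_{i,bL-j}^2\ge S^2\quad(b=1,2,\dots),
\qquad\text{where }S\ge\frac{\sqrt{\ln L}+1-o(1)}{\sqrt{1-\delta}} .
\]
\end{proposition}

\begin{proof}
Put $K=\lceil(\ln L)^{1/5}\rceil$ and $N=L-K$. Let $t_j\in(0,1)$ and $\gamma_j>0$ be
the $N+1$ nodes and weights of Gauss--Legendre quadrature on $[0,1]$, which is exact
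for polynomials of degree at most $2N+1$. Set $\omega_j=(1/t_j-1)^{1/2}$.

\emph{The instance.} Take two equally likely scenarios, denoted $\pm$. The
first-stage variables are pairs $(a_j,b_j)$, and
$C_\pm=\{b_j=\pm\omega_ja_j\text{ for all }j\}$. Identify the vector having
components $(a_j,\pm b_j)$ in the two scenarios with $a+\ii b\in\mathbb C^{N+1}$.
The candidates $y_\pm=(a_j,\pm\omega_ja_j)_j\in C_\pm$ and
$u_\pm=(-\omega_jb_j,\pm b_j)_j\perp C_\pm$ give $\hat z=a+\ii b$ and
$v_j=\ii\omega_j\hat z_j$.

Let $R$ be diagonal with entries $R_j=(1+\ii\omega_j)^{-1}$, so that $|R_j|^2=t_j$
and $|1-R_j|^2=1-t_j$. Any residuals $\vartheta^k\in\mathbb C^{N+1}$ are realized by
choosing $\hat z^k=R(z^{k-1}+\vartheta^k)$. Then $e_{\pm,k}=|\vartheta^k|$ and
$s_{\pm,k}=|d^k|$. With $g^k=(I-R)z^k$, we have
\begin{equation}\label{lin}
g^k=Rg^{k-1}-(I-R)^2\vartheta^k,\qquad d^k=g^{k-1}-R\vartheta^k .
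\end{equation}

\emph{The first $N$ steps.} Start at $z^0=0$. For $l=1,\dots,N$, give
$\vartheta_j^{N+1-l}$ the modulus $l(\gamma_j(1-t_j)t_j^{l-1})^{1/2}$. Choose its
argument so that $-R_j^{l-1}(1-R_j)^2\vartheta_j^{N+1-l}>0$. By quadrature,
$|\vartheta^{N+1-l}|^2=l/(l+1)<1$. By \eqref{lin},
$g_j^N=\gamma_j^{1/2}(1-t_j)^{-1/2}G(t_j)$, where
\[
G(t)=(1-t)^2\sum_{l=1}^Nlt^{l-1}=1-t^N-Nt^N(1-t)\in[0,1].
\]
We have $G(t)\le N(1-t)$ and $\int_0^1(1-G)\,dt=2/(N+2)$. Quadrature therefore gives
\[
\Lambda^2:=|g^N|^2=\int_0^1\frac{G}{1-t}\,dt-\int_0^1\frac{G(1-G)}{1-t}\,dt
\ge\sum_{l=1}^N\frac1{l+1}-2 .
\]
Thus $\Lambda\ge\sqrt{\ln L}-o(1)$. In addition,
$|(I-R)g^N|^2=\sum_j\gamma_jG(t_j)^2\le1$.

\emph{The last $K$ steps.} Let $\xi=g^N/\Lambda$, and take $\vartheta^{N+l}=-\xi$ for
$1\le l\le K$. Then
\[
d^{N+l}=\Lambda R^{l-1}\xi+R\xi+\sum_{m=0}^{l-2}R^m(I-R)^2\xi .
\]
From $|(I-R)\xi|\le1/\Lambda$ and $1-t^m\le m(1-t)$, we get
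$|R^m\xi-\xi|\le m/\Lambda$ and $|R^m\xi|^2\ge1-m/\Lambda^2$. Hence, in the real
inner product, $\langle R^m\xi,\xi\rangle\ge1-m^2/\Lambda^2$. It follows that
\[
|d^{N+l}|\ge\langle d^{N+l},\xi\rangle\ge\Lambda+1-3K^2/\Lambda
\ge\sqrt{\ln L}+1-o(1).
\]
Since $\delta^K\sqrt{\ln L}\to0$, the number
$S=(\sum_{j<L}\delta^j|d^{L-j}|^2)^{1/2}$ satisfies the stated bound.

\emph{Repetition.} In each later period of $L$ steps, use the same residuals,
multiplied by one sign. By linearity, $d^k$ is the response to the state at the start
of the period, plus or minus the response computed above. By the parallelogram law,
one of the two signs makes the weighted sum of squares at least $S^2$. Every period
then contains a step with $s_k\ge\sqrt{1-\delta}\,S\ge2$. At that step
$\|z^k-z^{k-1}\|\ge s_k-e_k\ge1$, so the trajectory does not converge.
\end{proof}

Set $\sigma_{i,0}=S$, and let $k-\ell_{i,k}$ be the largest multiple of $L$ that is
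less than $k$. The trajectory is then a run of Algorithm~\ref{alg} for every
$\rho\ge1/S$. This completes the proof of Theorem~\ref{thm:lag}(ii).

\subsection{Scenario-dependent lags}\label{sec:stag}

Here small first-stage errors are passed down the tree through a chain of resonant
variables. Each of the $T-2$ intermediate levels amplifies them by a factor of order
$h^2$, and the last level by a factor of order $h$. Different scenarios receive the
amplified signal at different times.

\begin{proposition}\label{prop:stag}
For all $T\ge2$ and $L\ge1$, there are a linear $T$-stage instance and a periodic,
nonconvergent trajectory with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $e_{i,k}\lesssim L^{-\beta_T}$ for all $i$ and $k$.
\item For each scenario $i$, there is a residue class modulo $L$ on which
$s_{i,k}\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $L$ is bounded in terms of $T$, the example of Section~\ref{sec:const} suffices.
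Otherwise let $h$ be the largest even integer with $4h^{4T-5}\le L$. We may assume
that $h$ is large in terms of $T$. Use the tree in which every node of level less
than $T$ has $h^4$ equally likely children, and put $n=T-1$.

\emph{Step 1: trajectories from a single sequence.} For a linear instance, let $Q_i$
be the orthogonal projection onto $C_i^\perp$. Put $Q=\operatorname{Diag}(Q_i)$,
$H=\PN Q$, and $U=1-\nabla^2$. Given any sequence $\psi^k\in\cN$, $k\in\mathbb Z$,
set
\[
y=-(I-Q)\nabla^2\psi,\qquad u=-Q\nabla\psi,\qquad x=H\psi,\qquad w=\PM u .
\]
Then $y_i^k\in C_i$, $u_i^k\perp C_i$, and $\nabla x=-\PN u$. Since $\PM\psi=0$, we
also have $\nabla w=-\PM Q\nabla^2\psi=-\PM y$. So \eqref{traj} holds. By
\eqref{es} and \eqref{id},
\begin{equation}\label{pot}
\vartheta=\PN y-x=-(\nabla^2+UH)\psi,\qquad
s_{i,k}\ge|\nabla w_i^k|=|((Q-H)\nabla^2\psi^k)_i| .
\end{equation}

\emph{Step 2: an instance for one group of scenarios.} Fix a path
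$\nu_1\succ\dots\succ\nu_n$ from the root and a group $Y$ of $h^3$ children of
$\nu_n$. Split $Y$ into sets $Y_0,\dots,Y_{h-1}$ of size $h^2$. Each stage $t\le n$
has a variable $x_t=(x_{t,j})_{j=0}^{h-1}\in\mathbb C^h$. Put
\[
\omega_j=\frac{2\pi(h+j)}{h^2},\qquad \alpha=\sqrt{1-h^{-2}},\qquad
\kappa=\frac{\alpha}{2h},\qquad
a_l=h^{-1/2}\big(\exp(2\pi\ii jl/h)\big)_{j=0}^{h-1}.
\]
The vectors $a_0,\dots,a_{h-1}$ form an orthonormal basis of $\mathbb C^h$. Define
the subspaces $C_i$ by the following equations. An equation imposed on a node is
imposed on all its scenarios.
\begin{itemize}[leftmargin=*]
\item On each scenario in $Y_l$, impose $a_l^*x_n=0$.
\item For $2\le t\le n$, select $h^4/2$ children of $\nu_t$. On each, impose
$\alpha x_{t-1,j}+h^{-1}x_{t,j}=0$ for all $j$.
\item For $1\le t\le n$ and each $j$, select $m_{t,j}\le16\pi^2h^2$ children of
$\nu_t$ not used in the preceding item. On each, impose $x_{t,j}=0$.
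\end{itemize}
In the last two items, the children are chosen off the path and outside $Y$, which
is possible for large $h$. In each scenario, the equations have orthonormal normals,
so $Q_i$ is the sum of the corresponding rank-one projections.

Consider vectors $\psi\in\cN$ whose stage-$t$ block equals $\psi_t$ on $\nu_t$ and
vanishes elsewhere. The equations of scenario $i$ involve $x_t$ only if
$i\in\nu_t$, so $H$ preserves this class of vectors. Each $Y_l$ has conditional
probability $h^{-2}$ in $\nu_n$, and $\sum_la_la_l^*=I$. The children in the second
item have total conditional probability $1/2$ in $\nu_t$ and $h^{-4}/2$ in
$\nu_{t-1}$. With $\psi_0=\psi_{n+1}=0$, we obtain
\begin{equation}\label{tri}
(H\psi)_{t,j}=\kappa\psi_{t-1,j}+c_{t,j}\psi_{t,j}+\kappa h^{-4}\psi_{t+1,j},
\end{equation}
where
\[
c_{t,j}=\frac{m_{t,j}}{h^4}+\frac{\mathbf 1_{t\ge2}}{2h^2}
+\frac{\alpha^2\mathbf 1_{t<n}}{2h^4}+\frac{\mathbf 1_{t=n}}{h^2}.
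\]
The last three terms sum to at most $2h^{-2}$, and
$4\pi^2h^{-2}\le\omega_j^2\le16\pi^2h^{-2}$. We can thus choose the integers
$m_{t,j}$ so that $|c_{t,j}-\omega_j^2|\le h^{-4}$.

\emph{Step 3: the signal.} Fix a smooth function $\chi$, supported in $[-1,2]$ and
equal to one on $[0,1]$. For each $j$, which we suppress in the notation, define
scalar sequences by
\begin{gather*}
f_{n+1}=0,\qquad f_n^k=\chi(k/h^2)\exp(\ii\omega k),\\
f_{t-1}=-\kappa^{-1}(\nabla^2+c_tU)f_t-h^{-4}U^2f_{t+1}\qquad(t=n,\dots,1).
\end{gather*}
Put $\psi_t=U^{t-1}f_t$ for $1\le t\le n$. For $2\le t\le n$, \eqref{pot} and
\eqref{tri} show that the stage-$t$ block of $\vartheta$ on $\nu_t$ is
\[
-U^{t-1}\big[(\nabla^2+c_tU)f_t+\kappa f_{t-1}+\kappa h^{-4}U^2f_{t+1}\big]=0 .
\]
For $t=1$, the middle term is absent, and the block equals $\kappa f_0$. So the
residual is confined to the first stage.

Say that a sequence has \emph{order $a$} if it equals $F(k/h^2)\exp(\ii\omega k)$ for
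a smooth $F$ with $\sup|F^{(r)}|\le C_rh^{-a}$ for all $r\ge0$, where $C_r$ depends
only on $r$ and $T$. Applying $\nabla-\ii\omega$ replaces $F(\tau)$ by
\[
\big(1-\exp(-\ii\omega)-\ii\omega\big)F(\tau)
+\exp(-\ii\omega)\big(F(\tau)-F(\tau-h^{-2})\big).
\]
Since $\omega\le4\pi/h$, this raises the order by two. It follows that $\nabla$ and
$\nabla+\ii\omega$ raise the order by one, and that $U$ preserves it. Hence both
\[
\nabla^2+\omega^2=(\nabla+\ii\omega)(\nabla-\ii\omega)\quad\text{and}\quad
\nabla^2+c_tU=(\nabla^2+\omega^2)+(c_t-\omega^2)-c_t\nabla^2
\]
raise the order by three. Because $\kappa^{-1}\le4h$, downward induction shows that
$f_t$ has order $2(n-t)$. Thus $\kappa f_0$ has order $2T-1$. There are $h$ values
of $j$, so
\begin{equation}\label{small}
e_{i,k}\lesssim h^{1/2}h^{-(2T-1)}=h^{-3/2}h^{-(2T-3)}\qquad\text{for all }i,k .
\end{equation}

By the same rules, $\nabla^2\psi_{n,j}+\omega_j^2f_{n,j}$ has order three and
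$(H\nabla^2\psi)_{n,j}$ has order four. At $k=lh$ with $0\le l<h$, the vector
$(f_{n,j}^k)_j$ equals $h^{1/2}a_l$. For $i\in Y_l$, the stage-$n$ block in
\eqref{pot} therefore gives
\begin{equation}\label{large}
s_{i,lh}\ge|a_l^*\nabla^2\psi_n^{lh}|-|(H\nabla^2\psi^{lh})_n|
\ge h^{-1/2}\sum_j\omega_j^2-O(h^{-5/2})\ge h^{-3/2}.
\end{equation}
All our sequences arise from $f_n$ by polynomials in $\nabla$ whose degrees are
bounded in terms of $T$. For large $h$, the trajectory therefore leaves the origin
and returns to it within $4h^2$ steps, and $y^k=u^k=0$ at all other steps.

\emph{Step 4: covering all scenarios.} Partition the $h^{4(T-1)}$ scenarios into
$h^{4T-7}$ groups $Y$ as in Step~2. Give each group its own copy of the variables,
and take the product of the resulting instances. Run their trajectories one after
another. This takes at most $4h^{4T-5}\le L$ steps. Pad with zero steps to length
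$L$, repeat periodically, and multiply everything by $h^{3/2}$. Only one factor is
active at each step. Hence \eqref{large} gives (ii), and \eqref{small} gives
$e_{i,k}\lesssim h^{-(2T-3)}\lesssim L^{-\beta_T}$. By \eqref{pot} and \eqref{large},
$w^k$ is not constant, so the periodic trajectory does not converge.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:lag}(iii)
and~\ref{thm:ret}]
Take the trajectory of Proposition~\ref{prop:stag}, with $\sigma_{i,0}=1$. Let
$k-\ell_{i,k}$ be the last integer before $k$ in the residue class of scenario $i$.
Then $\sigma_{i,k-\ell_{i,k}}\ge1$, so \eqref{crit} holds for
$\rho\ge C_TL^{-\beta_T}$. This proves Theorem~\ref{thm:lag}(iii).

For Theorem~\ref{thm:ret}, apply the proposition with
$L'=\lfloor1/(1-\delta)\rfloor$ in place of $L$, again with $\sigma_{i,0}=1$. Every
$\delta$-retaining rule gives
\[
\sigma_{i,k}^2\ge\delta^{L'-1}\ge(1-1/L')^{L'-1}\ge\tfrac13\qquad(k\ge0),
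\]
where $0^0=1$. Since $L'\ge1/(2(1-\delta))$, the criterion
$e_{i,k}\le\rho\sigma_{i,k-1}$ holds for $\rho\ge C_T(1-\delta)^{\beta_T}$, after
enlarging $C_T$.
\end{proof}

\begin{remark}[Strongly monotone instances]
The exponent $\beta_T$ does not improve on strongly convex quadratic problems of
unrestricted condition number. In Proposition~\ref{prop:stag}, replace $\cT_i$ by
the positive definite matrix $\mu(I-Q_i)+\mu^{-1}Q_i$, and replace $(y^k,u^k)$ by
$(y^k+\mu u^k,u^k+\mu y^k)$. The new pairs lie in the new graph. Both $y^k$ and
$u^k$ sum to zero over a period, so the new trajectory is periodic. It tends
uniformly to the old one as $\mu\downarrow0$. For small $\mu$, it is therefore
nonconvergent and, after multiplication by two, has properties (i) and (ii).
\end{remark}

\section{Conclusion}\label{sec:end}

For monotone SVIs on finite trees, the worst-case cost of reusing an error budget
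depends on how the reuse is scheduled. Constant lags cost nothing, and common lags
divide the admissible inexactness by $\sqrt{\ln L}+1+o(1)$. For fixed $T$ and
$\delta$, scenario-dependent lags divide it by a factor of order $L^{\beta_T}$. The
same exponent gives the best trade-off between $\rho$ and $\delta$ among
$\delta$-retaining rules. We have not determined the best constants in
Theorems~\ref{thm:lag}(iii) and~\ref{thm:ret}, or the thresholds in fixed dimension
or for specific subsolvers.

\end{document}
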